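\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\List}{\textsc{List}}

\title{\textbf{Unavoidable Growth in Algebraic Machine Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries\boldmath Full Crossing builds the freest model of a training set by enforcing its relations one at a time. The final model does not depend on the order of the relations, but the intermediate models do, and they can be far larger than the final one. Here we ask how much of this growth remains when the relations are presented in the best possible order. The answer depends on what is being learned. For training sets with at most $n$ constants, at most $n$ relations and at most $n^4$ atoms in the final model, the worst unavoidable size is $2^{\Theta(\log^2 n)}$ when the examples are complete binary images, $2^{\Theta(\sqrt{n\log n})}$ when they are arbitrary terms, and $2^{\Theta(n)}$ for general rules. In the middle case, allowing $N$ final atoms, with $n^4\le N\le 2^n$, gives $2^{\Theta(\sqrt{n\log N})}$. This case is Berge's classical method for listing the minimal transversals of a hypergraph. We raise the lower bound for its best order from quasi-polynomial to stretched exponential, and we give a matching order that can be computed in polynomial time.}

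\newpage
\tableofcontents
\newpage

\section{Introduction}

Algebraic Machine Learning, introduced by Martin-Maroto and de Polavieja \cite{AML}, writes a learning problem as a set of order relations in a semilattice and describes its solutions with atoms. The reference solution is the freest model, which satisfies the positive training relations, their consequences and no other positive relation. It is computed with an operation called Full Crossing, applied once per relation \cite{AML,FAS}.

The authors of \cite{AML} point out that Full Crossing multiplies the number of atoms, and also that a model may have to grow before it can compress its data. Later experiments show this rise and fall. In one of them the freest model reaches about $6{,}000$ non-redundant atoms on its way to a final model with $51$ \cite{AML25}. Since the relations can be crossed in any order, the rise might just be the effect of a careless order. Suppose that the final model is small and that a teacher, who knows the whole training set, chooses the order. How large must the model become?

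We answer this question, up to constant factors in the exponent, for three kinds of training sets (\textbf{Table~\ref{tab:main}}). The first consists of complete black and white images, as in the vertical bar problem of \cite{AML}. In the second the examples are arbitrary terms, for instance images with missing pixels. The third consists of general rules, like those used in \cite{AML} to describe a chessboard.

\begin{table}[htb]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Training set & Relations & Size in the best order & Theorems\\ \midrule
Complete images & $v<T$, with $T$ an image & $2^{\Theta(\log^2 n)}$ & \ref{thm:images}\\
Arbitrary terms & $v<T$, with $T$ any term & $2^{\Theta(\sqrt{n\log n})}$ & \ref{thm:lower}, \ref{thm:upper}\\
General rules & $a<b$ & $2^{\Theta(n)}$ & \ref{thm:rules}\\ \bottomrule
\end{tabular}
\caption{\textbf{Unavoidable growth.} Number of non-redundant atoms in the largest intermediate model, for the best order of the worst training set with at most $n$ constants, $n$ relations and $n^4$ final atoms.}
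\label{tab:main}
\end{table}

For the second kind of training set, Full Crossing coincides with Berge's multiplication method for listing minimal transversals \cite{Berge}, and there the effect of the order has been studied. Let $\Sigma$ be the combined size of input and output. Takata \cite{Takata} found hypergraphs on which every order produces $\Sigma^{\Omega(\log\log\Sigma)}$ intermediate transversals, and Elbassioni \cite{Elb26} recently raised this to $\Sigma^{\Omega(\sqrt{\log\Sigma/\log\log\Sigma})}$. Boros, Elbassioni and Makino \cite{BEM} proved that some order is always subexponential. These results leave room for a well-ordered multiplication to compete with the $\Sigma^{o(\log\Sigma)}$ algorithm of Fredman and Khachiyan \cite{FK}. We show that it cannot. A short explicit construction gives $2^{\Omega(\Sigma^{1/9})}$ for every order, and a second construction, together with an improved upper bound, determines the order of the exponent.

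All our bounds are unconditional. The main text explains the constructions, and complete statements and proofs are in \textbf{Appendix~\ref{app:theorems}}.

\section{The peak of a training set}

\subsection{A toy problem in which the order matters}

Consider black and white images with $k$ columns and $h$ rows. Each pixel has two constants, one per color, for a total of $n=2kh$. An image is the merge of one constant per pixel. We take as positive examples of a class $v$ the blank image and the $k$ images that have a single black vertical bar on a white background. An atom of $v$ has to share a pixel constant with every example crossed so far, and it is non-redundant when none of its pixel constants can be spared.

Suppose the blank image comes last. Just before it is crossed, every choice of one black pixel per column gives a non-redundant atom, so there are at least $h^k$ of them. Now suppose the blank image comes first. From then on every atom of $v$ has a white pixel. This pixel is white in all the examples but one, so the atom needs at most one more pixel, and $v$ never has more than $n^2$ non-redundant atoms. For $15\times15$ images the first order needs more than $4\times10^{17}$ atoms and the second fewer than $3\times10^5$. Both end in the same model.

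\subsection{Atoms and Full Crossing}

We identify a term with the set of its component constants and an atom with the set of constants that contain it. A model is a set of atoms. It satisfies $a<b$ when every atom that meets $a$ also meets $b$.

Learning starts from the model that has one atom $\{c\}$ for each constant $c$. The Full Crossing of $a<b$ replaces each atom $\phi$ that meets $a$ but not $b$ by all the unions $\phi\cup\psi$, where $\psi$ runs over the atoms that meet $b$. An atom is \emph{redundant} when it is a union of other atoms of the model, and then it can be deleted. The atoms that remain after crossing a set $R$ of positive relations and deleting the redundant ones depend only on $R$ (\textbf{Theorem~\ref{thm:atoms}}). We write $Z(R)$ for their number. Every atomization of the freest model of $R$ contains them \cite{FAS}. Negative relations play no part in this construction.

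We define the \emph{peak} of a set $R$ of $m$ relations as
\begin{equation}
P(R)=\min_{(r_1,\dots,r_m)}\ \max_{0\le i\le m}\ Z(\{r_1,\dots,r_i\}),
\end{equation}
where the minimum runs over all the orders of $R$. A crossing takes time polynomial in the size of the model it acts on, so the peak determines, up to a polynomial, both the memory and the time used by the best order.

\subsection{Classification problems and transversals}

In a classification problem we have a set $V$ of $n$ constants, a set $H$ of $m$ terms over $V$, and the relations $v<T$ for $T\in H$, where $v$ is an additional constant. A \emph{transversal} of $H$ is a subset of $V$ that meets every term of $H$. Let $\tau(H)$ be the number of minimal transversals. The non-redundant atoms of $v$ correspond to these, and
\begin{equation}\label{eq:Z}
Z(\{v<T: T\in H\})=n+\tau(H).
\end{equation}
We therefore have to order $H$ so that every prefix has few minimal transversals.

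Some sets of examples are always safe. For $\sigma\subseteq V$, let $H_\sigma$ be the set of examples that have no constant in $\sigma$. Then
\begin{equation}\label{eq:basic}
\tau(H_\sigma)\le\tau(H),\qquad \tau(H\cup H')\le\tau(H)\,\tau(H').
\end{equation}
This suggests a recursive order, in the spirit of \cite{BEM}. Select a constant $u$, list first the examples without $u$ and then those with $u$, and order each part in the same way (\textbf{Algorithm~\ref{alg:list}}). Each time the recursion enters a second part, the examples already listed have gained one safe set, and the bound on the number of transversals is multiplied by $\tau(H)$ (\textbf{Theorem~\ref{thm:recursion}}). A good selection rule is one that allows few nested second parts.

\section{Learning from complete images}

In a complete image exactly one of the two constants of each pixel is present. Given two or more images, take a pixel on which they disagree and select its less frequent color. The second part then has at most half of the images, so at most $\log m$ second parts can be nested. Every prefix $Y$ of the resulting order satisfies
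\begin{equation}
\tau(Y)\le\tau(H)^{\log m}.
\end{equation}

Vertical bars show that this exponent is right up to a constant factor. Take as examples all the $2^k$ images of height $h$ in which each column is entirely black or entirely white. The final model is small. It has $kh^2$ atoms in $v$, each made of a black and a white pixel of the same column, and together they say that columns have a uniform color. But some image has to come last, and just before it is crossed there are $h^k$ minimal ways to exclude it, obtained by contradicting it at one pixel of every column (\textbf{Theorem~\ref{thm:images}}).

A teacher can thus always keep the growth quasi-polynomial for images, but cannot always keep it polynomial.

\section{Learning from arbitrary terms}

The halving rule relies on constants coming in complementary pairs. Without them, every constant may be present in almost all the examples. We now use this freedom to build training sets that have no good order.

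\subsection{A training set with no good last example}

We index the examples by the points of a projective plane of order $q$, and we assign to each point $x$ its own line $L_x$ through $x$. For each of the other $q$ points $y$ of $L_x$ we create two constants. Both are present in example $y$ and in all the examples outside $L_x$.

If $x$ is the only example not yet crossed, we can exclude it by choosing one of the two constants for each $y$. This gives $2^q$ minimal transversals. Once all the examples are crossed, a transversal needs constants from two different lines. Two lines share only one point, so a third constant completes the transversal, and at most $n^3$ minimal transversals survive (\textbf{Theorem~\ref{thm:plane}}). For $q=101$ the final model has fewer than $10^{19}$ atoms, while in every order the model before it has more than $10^{30}$.

Elbassioni \cite{Elb26} also obtains his bound from the last step. His hypergraphs use the padding of Kobayashi, Kurita and Wasa \cite{KKW}, which keeps transversals short because two polynomials of low degree rarely agree. The intersection of two lines plays that role here.

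\subsection{A training set with no good half}

The plane spends a whole line on each example and gives a peak of $2^{\Omega(n^{1/3})}$. To reach the optimal exponent we let each line constrain the order of many examples at once, and we look at the middle of the training.

The building block is a triple of examples $x,y,z$ that contain, out of three constants $a,b,c$, the sets
\begin{equation}
\{a\},\qquad\{a,b\},\qquad\{a,c\},
\end{equation}
respectively. After $x$ is crossed the only minimal choice is $\{a\}$. If $y$ and $z$ are crossed before $x$, then $\{b,c\}$ is a second choice. We place $\ell$ examples at each point of an affine plane of order $q$, take the lines in a fixed number of directions, and choose on each line $\Theta(q\ell)$ disjoint triples at random. We prove that for every set of roughly half of the examples there is a line on which a constant fraction of the triples have two choices.

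There are $n=\Theta(q^2\ell)$ constants and the intermediate model has $2^{\Omega(q\ell)}$ atoms. Two lines share at most $\ell$ examples, so the final model has only $n^{O(1)}2^{O(\ell)}$ atoms. Taking $\ell$ proportional to $\log N$, we obtain a training set with at most $N$ final atoms and peak $2^{\Omega(\sqrt{n\log N})}$ (\textbf{Theorem~\ref{thm:lower}}).

The bound holds for \emph{every} subset with between one third and two thirds of the examples, so it also applies to algebras trained in parallel. Suppose we start from single examples and repeatedly combine the freest models of two subsets, which may overlap, into the freest model of their union. The first union that reaches one third of the examples has fewer than two thirds, and its model is large. The bound also survives if we identify the constants that occur in the same crossed examples, as proposed in \cite{KS}, because $y$ and $z$ tell $a$, $b$ and $c$ apart.

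\subsection{An order that matches the lower bound}

Call \emph{gap} of an example the set of constants that it lacks, leaving out those already excluded by the recursion. Examples with large gaps can be removed quickly, since some constant lies in many of these gaps. Examples with small gaps, or with gaps that overlap little, can be crossed in any order. The reason is that if a constant is added to a transversal for the sake of one example, all the other added constants must lie in the gap of that example.

Trade-offs of this kind underlie the bound $(nN)^{O(\sqrt n\log m)}$ of \cite{BEM}, where $N=\tau(H)$, and a related bound for multiplication by groups \cite{Elb06}. We sharpen the trade-off by weighting each large gap by its size. The resulting rule gives, for $N\ge2$ and every prefix $Y$,
\begin{equation}\label{eq:upper}
\tau(Y)\le 3nmN^2\exp\bigl(3\sqrt{\Lambda\, n\ln N}\,\bigr),\qquad \Lambda=2+\max\{0,\ln(m/n)\}
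\end{equation}
(\textbf{Theorem~\ref{thm:upper}}). Among classification problems with at most $n$ constants, $n$ examples and $N$ final atoms, the largest peak is therefore
\begin{equation}\label{eq:law}
2^{\Theta(\sqrt{n\log N})}\qquad\text{for all } n^4\le N\le 2^n .
\end{equation}
Up to a constant factor, the logarithm of the peak is the geometric mean of the logarithms of the final size $N$ and of the trivial bound $2^n$.

The rule needs only a threshold $s$, set from an upper estimate of $N$, and it never computes a transversal. Moreover, its guarantee holds for all the subsets of $H$ at once, and the same is true of the halving rule. A dataset can thus be ordered before it is labeled. That order satisfies (\ref{eq:upper}) for every class whose positive examples have at most $N$ minimal transversals.

\section{Learning from rules}

In a set of rules a constant can appear on the left of one relation and on the right of another. Reading $a<b$ as ``$b$ implies $a$'', a set of rules is a definite Horn theory, and its non-redundant atoms are the complements of its nontrivial characteristic models \cite{Khardon}. Babin \cite{Babin} showed that it is coNP-complete to decide whether a list of such models is complete. An order with a small peak would certify completeness, so superpolynomial peaks must exist unless $\mathrm{NP}=\mathrm{coNP}$. We show without any assumption that the peak can be $2^{\Omega(n)}$, with only $O(n)$ relations and $O(n^2)$ final atoms (\textbf{Theorem~\ref{thm:rules}}). No model has more than $2^n$ atoms.

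The construction uses an expander graph. Each vertex has a rule that we think of as activating it. An active vertex opens a binary choice at each of its neighbors and settles the choice at its own position. When all vertices are active no choice is left, but when half of them are active there is an open choice at every vertex of a large boundary.

A teacher could avoid this by postponing the rules that open the choices. We prevent it with four coupled copies of the graph, arranged so that the rules that open choices in one copy are needed to settle choices in the others. Whichever of these rules is crossed last, it leaves another copy unprotected.

\section{Discussion}

We have determined how large the freest model must become on its way to a small final model. The growth observed in algebraic learning is partly due to the order of the examples, as in our toy problem, and partly a property of the training set that no order removes.

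The size of this second part depends on the embedding. Complementary constants guarantee a quasi-polynomial order. Incomplete examples raise the worst case to a stretched exponential, and chained rules make the best order essentially as bad as any other. These comparisons are made for a given size of the final model. Completing the examples with complementary constants is not a free remedy, since it can enlarge the final model itself.

Our lower bounds do not apply to the Sparse Crossing algorithm of \cite{AML}, which discards non-redundant atoms. They show why discarding is necessary. A learner that keeps an atomization of the freest model of what it has seen can need exponential memory, even if the final model is small and the order is ideal.

Two questions remain open. For $m$ much larger than $n$, the exponent in (\ref{eq:upper}) exceeds our lower bound by a factor of order $\sqrt{\log(m/n)}$, and we do not know the exact dependence on $m$. We also do not know how hard it is to approximate the peak of a given training set. A related phenomenon is known in geometry, where Bremner \cite{Bremner} found polytopes for which every insertion order produces superpolynomial intermediate convex hulls. It would be interesting to know whether a law like (\ref{eq:law}) holds there.

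\begin{appendices}

\section{Notation}\label{app:notation}

Logarithms written $\log$ are in base $2$. Terms and atoms are nonempty subsets of a finite set of constants, and the merge $\odot$ of terms is their union. An atom \emph{respects} the relation $a<b$ if it misses $a$ or meets $b$. We write $\A(R)$ for the set of all atoms that respect every relation of $R$. This set is closed under unions. An atom is \emph{$c$-minimal} for $R$ if it is minimal under inclusion among the members of $\A(R)$ that contain the constant $c$.

For a set $H$ of terms over $V$ and $\sigma\subseteq V$, we put $H_\sigma=\{T\in H:T\cap\sigma=\emptyset\}$. The number of inclusion-minimal transversals is $\tau(H)\ge1$, with $\tau(\emptyset)=1$. A transversal $S$ is minimal if and only if each $c\in S$ has a \emph{private} term, that is, a term $T\in H$ with $T\cap S=\{c\}$. We call $H$ an \emph{antichain} if none of its terms contains another.

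The \emph{level} of a call of \textbf{Algorithm~\ref{alg:list}} is the number of second calls in the chain of recursive calls that leads to it, itself included. The initial call has level $0$.

\section{Theorems}\label{app:theorems}

Theorem~\ref{thm:atoms} restates results of \cite{AML,FAS}, and the inequalities (\ref{eq:basic}) are standard in the study of transversals. We prove them for completeness.

\begin{theorem}\label{thm:atoms}
Cross the relations of $R$ in any order, deleting redundant atoms at any time. The non-redundant atoms of the resulting model are the atoms that are $c$-minimal for $R$ for some constant $c$. In particular, Equation (\ref{eq:Z}) holds.
\end{theorem}

\begin{proof}
We claim that the nonempty unions of atoms of the model are exactly the members of $\A(R)$. This holds at the start, and deleting a redundant atom does not change the unions. Assume it holds for $R$ and cross $a<b$. All the resulting atoms respect $R$ and $a<b$, and so do their unions. Conversely, let $\chi$ respect $R$ and $a<b$, and write it as a union of old atoms. If one of them, $\phi$, has been replaced, then $\chi$ meets $a$ and hence $b$. So $\chi$ contains an old atom $\psi$ that meets $b$, and the new atom $\phi\cup\psi\subseteq\chi$ can be used instead of $\phi$. This proves the claim.

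If a $c$-minimal atom is written as a union of atoms of the model, one of them contains $c$ and equals it. So it belongs to the model and is not redundant. An atom that is not $c$-minimal for any $c$ is a union of strictly smaller members of $\A(R)$, and by the claim it is redundant.

For a classification problem, the only $c$-minimal atom for $c\in V$ is $\{c\}$, and the $v$-minimal atoms are the sets $\{v\}\cup S$ with $S$ a minimal transversal.
\end{proof}

\begin{theorem}\label{thm:recursion}
The inequalities (\ref{eq:basic}) hold. Run Algorithm~\ref{alg:list} on $H$ with either rule, and let $Y_0$ be the set of terms listed before a call of level $k$ starts. Then $\tau(Y_0\cap K)\le\tau(K)^k$ for every $K\subseteq H$.
\end{theorem}

\begin{proof}
A minimal transversal $S$ of $H_\sigma$ is disjoint from $\sigma$, and $S\cup\sigma$ contains a minimal transversal $S'$ of $H$. The set $S'\setminus\sigma\subseteq S$ is a transversal of $H_\sigma$, so it equals $S$. Thus $S'$ determines $S$, which gives the first inequality. A minimal transversal of $H\cup H'$ contains a minimal transversal of $H$ and one of $H'$, and by minimality it is their union. This gives the second.

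Each call $\List(E,\sigma)$ lists exactly the terms of $E$. We show by induction that, when a call of level $k$ starts, $Y_0$ is a union of $k$ sets of the form $H_\rho$ and $E=H_\sigma\setminus Y_0$. This is true for the initial call. If $u$ is selected, the first call starts with the same $Y_0$ and receives $H_{\sigma\cup\{u\}}\setminus Y_0$. The second call starts after $Y_0\cup H_{\sigma\cup\{u\}}$ has been listed and receives the rest of $H_\sigma$. This completes the induction. Since $H_\rho\cap K=K_\rho$, the bound follows from (\ref{eq:basic}).
\end{proof}

\begin{theorem}\label{thm:images}
i) Let $H$ be a set of $m\ge2$ complete images. Every prefix $Y$ of the order given by the halving rule satisfies $\tau(Y\cap K)\le\tau(K)^{\log m}$ for all $K\subseteq H$.

ii) For all $k,h\ge1$ there is a set $H$ of $2^k$ complete images over $2kh$ constants with $\tau(H)=kh^2$ and $\tau(H\setminus\{T\})\ge h^k$ for every $T\in H$.
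\end{theorem}

\begin{proof}
i) A call of level $k$ receives at least one and at most $m/2^k$ images, so $k\le\log m$. The rule stops only on single images. Hence every proper prefix is the set listed before some call, and Theorem~\ref{thm:recursion} applies. The case $Y=H$ is immediate.

ii) Let $H$ consist of the images with $k$ columns of height $h$, each column of a single color. A set that has a black and a white constant in the same column is a transversal. Any other set misses an image of $H$, obtained by giving each column a color that the set does not use there. So $\tau(H)=kh^2$. Given $T\in H$, choose in each column one constant of the color opposite to that of $T$. Each of these $h^k$ sets meets every image except $T$. It is minimal, because reversing one column of $T$ gives a private image for the constant chosen in that column.
\end{proof}

Taking $h=2^k$ gives the lower bound in the first row of Table~\ref{tab:main}.

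\begin{theorem}\label{thm:plane}
For every prime $q$ there is an antichain $H$ of $q^2+q+1$ terms over $n=2q(q^2+q+1)$ constants with $\tau(H)\le n^3$ and $\tau(H\setminus\{T\})\ge2^q$ for every $T\in H$. The terms and the minimal transversals of $H$ have total size $O(q^9)$.
\end{theorem}

\begin{proof}
The incidence graph of the projective plane over $\mathbb F_q$ is regular and bipartite, so it has a perfect matching $x\mapsto L_x$ from points to lines, with $x\in L_x$. The constants are the triples $(x,y,e)$ with $y\in L_x\setminus\{x\}$ and $e\in\{0,1\}$. For each point $z$, the term $T_z$ contains $(x,y,e)$ if and only if $z=y$ or $z\notin L_x$. No constant with first coordinate $x$ lies in $T_x$, and every other term has one. So $H$ is an antichain.

It also follows that every transversal has two constants with different first coordinates $x$ and $x'$. Together they meet every term, except possibly the one indexed by $L_x\cap L_{x'}$. A minimal transversal therefore has at most three elements, which gives the bounds on $\tau(H)$ and on the total size.

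Now fix $x$ and choose $e_y\in\{0,1\}$ for each $y\in L_x\setminus\{x\}$. The $q$ constants $(x,y,e_y)$ meet every term except $T_x$, and $T_y$ is private for $(x,y,e_y)$. These are $2^q$ minimal transversals of $H\setminus\{T_x\}$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that, for all sufficiently large $n$ and all $N$ with $n^4\le N\le2^n$, there is an antichain $H$ of between $4$ and $n$ terms over at most $n$ constants that satisfies $n+\tau(H)\le N$ and
\[
\tau(Y)\ge2^{\gamma\sqrt{n\log N}}\qquad\text{for every }Y\subseteq H\text{ with }\tfrac13|H|\le|Y|\le\tfrac23|H|.
\]
\end{theorem}

\begin{proof}
We make no attempt to optimize constants. Let $D=10^6$ and $\ell=\lfloor D^{-4}\log N\rfloor$. For large $n$ we have $\ell\ge\frac12D^{-4}\log N\ge1$. By Bertrand's postulate there is a prime $q$ with
\[
\tfrac12\sqrt{n/(D\ell)}\le q\le\sqrt{n/(D\ell)}.
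\]
Since $\ell\le n/D^4$, we have $q\ge D$. Put $t=q\ell$ and $r=\lfloor t/36\rfloor\ge t/72$. Note that $t\ge\frac12\sqrt{n\ell/D}=\Omega(\sqrt{n\log N})$.

\emph{Construction.} The terms are indexed by $X=\mathbb F_q^2\times\{1,\dots,\ell\}$. Fix $D$ directions of the affine plane $\mathbb F_q^2$. From now on a line is one of the $Dq$ lines in these directions. For a line $L$ let $X_L=L\times\{1,\dots,\ell\}$, a set of size $t$. Independently for each line, draw a uniformly random sequence of $3r$ distinct elements of $X_L$ and group it into triples $(x_j,y_j,z_j)$, $1\le j\le r$. Give $L$ its own set $V_L$ of $3r+1$ constants $e,a_j,b_j,c_j$, and define the labels
\[
\lambda_L(x_j)=\{a_j\},\qquad\lambda_L(y_j)=\{a_j,b_j\},\qquad\lambda_L(z_j)=\{a_j,c_j\}.
\]
Put $\lambda_L(x)=\{e\}$ for the remaining $x\in X_L$, and $\lambda_L(x)=V_L$ for $x\notin X_L$. Add one more constant $d_x$ for each $x\in X$, and let $H$ consist of the terms
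\[
T_x=\{d_y:y\ne x\}\cup\bigcup_L\lambda_L(x),\qquad x\in X.
\]
The constants $d_x$ make these terms distinct and $H$ an antichain. The number of constants is $Dq(3r+1)+qt\le Dqt\le n$, and the number of terms is $qt\le n$.

\emph{The final model is small.} At most $n^3$ minimal transversals have three or fewer elements. Let $S$ be one with at least four. It contains no $d_x$, because $d_x$ misses only one term. If $S\subseteq V_L$ for some line, then $S=\{e,a_1,\dots,a_r\}$, which gives $Dq\le n$ possibilities.

Otherwise $S$ has constants $f\in V_L$ and $f'\in V_{L'}$ with $L\ne L'$. The terms missed by both have their indices in $X_L\cap X_{L'}$. There is such a term, so the two lines meet at a point $\pi$ and these indices lie in $X_\pi=\{\pi\}\times\{1,\dots,\ell\}$. Let $f''\in V_{L''}$ be any other element of $S$. If $\pi\notin L''$, then $f''$ lies in all the terms indexed by $X_\pi$ and $\{f,f',f''\}$ is a transversal, which is impossible. So $\pi\in L''$. The private term of $f''$ is indexed by some $x\in X_\pi$, and $f''$ belongs to the label $\lambda_{L''}(x)$, of size at most two. There are $D$ lines through $\pi$, so $S\setminus\{f,f'\}$ lies in a set of at most $2D\ell$ constants determined by $f$ and $f'$. For large $n$ we conclude that
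\[
n+\tau(H)\le2n+n^3+n^2\,2^{2D\ell}\le2N^{1/4}+N^{3/4}+N^{1/2+2/D^3}\le N.
\]

\emph{Most lines are balanced.} Identify subsets of $H$ with subsets of $X$, and fix $Y\subseteq X$ of density $\mu\in[\frac13,\frac23]$. Call $L$ \emph{balanced} if $t/6\le|Y\cap X_L|\le5t/6$. Let $g(\pi)=|Y\cap X_\pi|/\ell-\mu$. For a uniformly random point, $\mathbb E g=0$ and $\mathbb E g^2\le\frac14$. For each direction $\theta$, let $g_\theta(\pi)$ be the average of $g$ on the line through $\pi$ in that direction. Then $\mathbb E(gg_\theta)=\mathbb E g_\theta^2$. Two lines of different directions meet in exactly one point, so $\mathbb E(g_\theta g_{\theta'})=\mathbb E g_\theta\,\mathbb E g_{\theta'}=0$ for $\theta\ne\theta'$. Expanding $\mathbb E(g-\sum_\theta g_\theta)^2\ge0$ gives
\[
\sum_\theta\mathbb E g_\theta^2\le\mathbb E g^2\le\tfrac14 .
\]
Each unbalanced line contributes at least $1/(36q)$ to this sum. Hence at least $(D-9)q$ lines are balanced.

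\emph{Some line has many open triples.} Call a triple \emph{open} if $x_j\notin Y$ and $y_j,z_j\in Y$. On a balanced line at most $3r\le t/12$ elements are ever drawn, so at every draw at least $t/12$ elements remain inside $Y$ and at least $t/12$ outside. Given the earlier triples, each triple is therefore open with probability at least $p=12^{-3}$. The number of open triples dominates a binomial variable with parameters $r$ and $p$, and by the Chernoff bound it is below $pr/2$ with probability at most $e^{-pr/8}$. The probability that this happens on all the balanced lines is at most
\[
\exp\Bigl(-\frac{(D-9)\,q\,p\,r}{8}\Bigr)\le\exp\Bigl(-\frac{D-9}{995328}\,qt\Bigr)\le e^{-|X|}.
\]
There are at most $2^{|X|}$ sets $Y$. So we can fix the triples in such a way that every $Y$ of density in $[\frac13,\frac23]$ has a line $L$ with at least $pr/2$ open triples.

\emph{The intermediate model is large.} For such $Y$ and $L$, consider the labels $\lambda_L(x)$ with $x\in Y\cap X_L$. A minimal transversal of these labels is a nonempty subset of $V_L$, so it also meets every $T_x$ with $x\notin X_L$. It is thus a minimal transversal of $Y$, with the same private terms. The labels of different triples, and the label $\{e\}$, use disjoint sets of constants, so the numbers of minimal transversals of these groups multiply. Each open triple contributes the two choices $\{a_j\}$ and $\{b_j,c_j\}$. Therefore $\tau(Y)\ge2^{pr/2}\ge2^{pt/144}=2^{\Omega(\sqrt{n\log N})}$.
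\end{proof}

\begin{theorem}\label{thm:upper}
Let $H$ be a set of $m\ge1$ terms over $n$ constants, let $\Lambda=2+\max\{0,\ln(m/n)\}$ and let $s\ge1$. Every prefix $Y$ of the order given by the load rule with threshold $s$ satisfies
\[
\tau(Y\cap K)\le3nm\,e^{2s}\,\tau(K)^{2+\Lambda n/s}\qquad\text{for all }K\subseteq H.
\]
In particular, if $N\ge\max\{2,\tau(H)\}$, the threshold $s=\sqrt{\Lambda n\ln N}$ gives (\ref{eq:upper}).
\end{theorem}

\begin{proof}
We use the gaps $G(T)$, the weights $w(T)$ and the loads defined in Appendix~\ref{app:algorithms}.

\emph{Every call has level at most $2+\Lambda n/s$.} Let $\Psi=\sum_{T\in E}w(T)$ be the total weight of a call. Along a chain of calls the set $E$ and the gaps can only shrink, so $\Psi$ never increases. The sum of all the loads is $\sum_Tw(T)|G(T)|=\sum_Tw(T)^2$. This is at least $s\Psi$, because nonzero weights are at least $s$, and it is at least $\Psi^2/m$ by the Cauchy--Schwarz inequality. If a constant is selected, its load $\delta$ therefore satisfies
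\begin{equation}\label{eq:load}
s^2<\delta\le\Psi,\qquad\delta\ge\frac{s\Psi}{n},\qquad\delta\ge\frac{\Psi^2}{nm},
\end{equation}
and the second call has total weight $\Psi-\delta$.

Consider a call of level $k$. Let $\Psi_1>\dots>\Psi_k>s^2$ be the total weights of those calls of its chain from which the chain continues with the second call. By (\ref{eq:load}),
\[
\frac1{\Psi_{i+1}}-\frac1{\Psi_i}\ge\frac1{nm},\qquad\ln\Psi_i-\ln\Psi_{i+1}\ge\frac sn,\qquad\Psi_i-\Psi_{i+1}>s^2.
\]
By the first inequality, at most $1+n/s$ of these values exceed $sm$. By the second, at most $1+(\Lambda-2)n/s$ lie in the interval $(sn,sm]$. By the third, and since all of them exceed $s^2$, at most $n/s$ are less than or equal to $sn$. Adding up, $k\le2+\Lambda n/s$.

\emph{A stopping call costs a factor of at most $3nm\,e^{2s}$.} A nonempty prefix $Y$ ends in some call $\List(E,\sigma)$ at which the rule stops. If $Y_0$ is the set listed before that call, then $Y_0\subseteq Y\subseteq Y_0\cup E$. Let $S$ be a minimal transversal of $Y\cap K$. Choose a minimal transversal $S_0\subseteq S$ of $Y_0\cap K$ and put $F=S\setminus S_0$. By Theorem~\ref{thm:recursion} there are at most $\tau(K)^{2+\Lambda n/s}$ possibilities for $S_0$. It remains to count the sets $F$.

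Each $c\in F$ has a private term $T_c\in Y\cap K$, and these terms are distinct. The term $T_c$ misses $S_0$, so it is not in $Y_0$ and belongs to $E$. Terms of $E$ miss $\sigma$, so $F\cap\sigma=\emptyset$ and
\[
F\setminus\{c\}\subseteq G(T_c)\qquad\text{for every }c\in F.
\]
Thus $F$ can be specified by any one $c\in F$, the term $T_c$ and a subset of its gap. There are three cases.

At most $n+1$ sets $F$ have fewer than two elements. At most $nm\,2^s$ sets have $|G(T_c)|<s$ for some $c\in F$. In the remaining case $|F|=j+1\ge2$ and $w(T_c)=|G(T_c)|$ for all $c\in F$. A fixed element of $F$ lies in the gaps of $j$ of these terms, and its load is at most $s^2$ because the rule stopped. So some $c\in F$ has $|G(T_c)|\le s^2/j$. Using $j^j\ge j!$, the number of sets in this case is at most
\[
nm\sum_{j\ge1}\frac{(s^2/j)^j}{j!}\le nm\sum_{j\ge1}\Bigl(\frac{s^j}{j!}\Bigr)^2\le nm\,e^{2s}.
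\]
The three cases add up to at most $3nm\,e^{2s}$, which proves the first statement. For $s=\sqrt{\Lambda n\ln N}\ge1$ we have $N^{\Lambda n/s}=e^s$, which gives (\ref{eq:upper}).
\end{proof}

If $m\le n$ and $N\le2^n$, then $\Lambda=2$ and $\log N\le\sqrt{n\log N}$, so the right side of (\ref{eq:upper}) is $2^{O(\sqrt{n\log N})}$. Together with Theorem~\ref{thm:lower} this proves (\ref{eq:law}).

\begin{theorem}\label{thm:rules}
There is a constant $\beta>0$ such that, for every sufficiently large even $h$, there is a set $R$ of $44h$ relations over $20h+8$ constants, each with a single constant on its left side, with $Z(R)=O(h^2)$ and $P(R)\ge2^{\beta h}$.
\end{theorem}

\begin{proof}
We use the existence of cubic expanders \cite{Bollobas}: there is $\beta>0$ such that, for every large even $h$, some $3$-regular graph on $h$ vertices has at least $3\beta h$ edges leaving each set of $h/2$ vertices. Each such set then has at least $\beta h$ neighbors outside itself. Write $x_1,x_2,x_3$ for the neighbors of a vertex $x$.

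For each copy $i\in\mathbb Z_4$, each vertex $x$ and each $k\in\{1,2,3\}$, take constants $v^i$, $g^i$, $a^i_x$, $b^i_{x,k}$ and $c^i_x$. We call the $g^i$ \emph{gates}. Let $W^i$ be the merge of all the constants $c^j_y$ with $j\ne i$. The relations are
\begin{align}
c^i_x&<a^i_{x_k}\odot b^i_{x,k},\tag{R1}\\
c^i_x&<a^i_x\odot W^i,\tag{R2}\\
v^i&<g^i\odot c^i_x,\tag{R3}\\
a^i_x&<g^{i+k},\qquad b^i_{x,k}<g^{i+k}.\tag{R4}
\end{align}
There are $12h+4h+4h+24h$ of them. An atom respects one of these relations if, whenever it contains the constant on the left, it contains some constant on the right.

\emph{The final model is small.} We count with Theorem~\ref{thm:atoms}. The only $g^i$-minimal atom is $\{g^i\}$. Each constant of type $a$ or $b$ has a single minimal atom, formed by itself and the gates required by (R4).

Let $\phi$ be $c^i_x$-minimal. By (R2) it contains $a^i_x$ or some $c^j_y$ with $j\ne i$. Mark $c^i_x$ and one such constant. For each marked constant of type $c$ and each of its three relations (R1), mark a constant of $\phi$ on the right side. Finally mark the gates required by (R4), which also lie in $\phi$. The marked set respects $R$, since two marked constants of type $c$ satisfy (R2) for each other. So it equals $\phi$, and there are at most $2^6(3h+1)$ such atoms.

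Let $\phi$ be $v^j$-minimal. If $g^j\in\phi$, then $\phi=\{v^j,g^j\}$. Suppose $g^j\notin\phi$. For $i\ne j$ let $k$ satisfy $i+k=j$. Then (R4) excludes all the $a^i_x$ and $b^i_{x,k}$ from $\phi$, and (R1) excludes all the $c^i_x$. So $\phi$ misses $W^j$. Now (R3) forces all the $c^j_x$ into $\phi$, (R2) forces all the $a^j_x$, and (R4) forces the three gates other than $g^j$. These constants and $v^j$ already respect $R$, so they form $\phi$. Altogether $Z(R)=O(h^2)$.

\emph{Every order has a large prefix.} Fix an order. Let $c^i_z<a^i_{z_k}\odot b^i_{z,k}$ be the last relation of type (R1), let $Y_0$ be the set of relations before it, and put $j=i+k$. Since $j\ne i$, all the relations (R1) of copy $j$ are in $Y_0$. We choose a prefix $Y\supseteq Y_0$, a set $B$ of at least $\beta h$ vertices and a set $\psi$ of constants. In both cases below, $X$ denotes the set of vertices $x$ such that $v^j<g^j\odot c^j_x$ is in $Y$.

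If $Y_0$ has fewer than $h/2$ relations (R3) of copy $j$, let $Y$ be the first prefix that has $h/2$ of them. Let $B$ be the set of neighbors of $X$ outside $X$, and let $\psi=\{a^j_x:x\in X\}$.

Otherwise let $Y=Y_0$, so that $|X|\ge h/2$. Let $B$ be the set of all vertices adjacent to a vertex of $X$, and let $\psi=\{c^i_z\}\cup\{b^i_{z,l}:l\ne k\}$.

For each $J\subseteq B$ define
\begin{align*}
\phi_J={}&\{v^j\}\cup\{g^{j+1},g^{j+2},g^{j+3}\}\cup\{c^j_x:x\in X\}\cup\psi\\
&\cup\{a^j_y:y\in J\}\cup\{b^j_{x,l}:x\in X,\ x_l\notin J\}.
\end{align*}
We check that $\phi_J$ respects $Y$. The relations (R3) of $Y$ are respected by the definition of $X$, and the relations (R1) and (R4) of copy $j$ by construction. In the first case the relations (R2) of copy $j$ are respected because of $\psi$, and no other relation has its left side in $\phi_J$. In the second case $c^i_z$ lies in $W^j$ and each $c^j_x$ with $x\in X$ lies in $W^i$, which settles (R2). Two of the relations (R1) of $c^i_z$ are respected because of $\psi$, and the third is not in $Y$. The constants $b^i_{z,l}$ with $l\ne k$ require the gates $g^{i+l}\ne g^j$, which are present.

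Choose an atom $\chi_J\subseteq\phi_J$ that is $v^j$-minimal for $Y$. It lacks $g^j$, so it contains $c^j_x$ for every $x\in X$. Each $y\in J$ equals $x_l$ for some $x\in X$ and some $l$. Then $b^j_{x,l}\notin\phi_J$, and (R1) forces $a^j_y\in\chi_J$. For $y\in B\setminus J$ we have $a^j_y\notin\phi_J$. Hence $\chi_J$ determines $J$, and $Z(Y)\ge2^{|B|}\ge2^{\beta h}$.
\end{proof}

\section{Algorithms}\label{app:algorithms}

\begin{algorithm}[H]
\lIf{$E=\emptyset$}{\Return}
apply the selection rule to $(E,\sigma)$\;
\eIf{the rule stops}{
  list the terms of $E$ in any order\;
}{
  let $u$ be the selected constant\;
  first call: $\List(\{T\in E:u\notin T\},\ \sigma\cup\{u\})$\;
  second call: $\List(\{T\in E:u\in T\},\ \sigma)$\;
}
\caption{$\List(E,\sigma)$, started as $\List(H,\emptyset)$}
\label{alg:list}
\end{algorithm}

\bigskip
\noindent\textbf{Halving rule}, for complete images. Stop if $|E|=1$. Otherwise take a pixel on which the images of $E$ disagree, and select one of its two constants that occurs in at most half of them.

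\medskip
\noindent\textbf{Load rule} with threshold $s$, for arbitrary terms. The \emph{gap} of $T\in E$ is $G(T)=V\setminus(T\cup\sigma)$. Its \emph{weight} $w(T)$ is $|G(T)|$ if $|G(T)|\ge s$, and $0$ otherwise. The \emph{load} of a constant $u$ is the sum of the weights of the terms $T\in E$ with $u\in G(T)$. Stop if no load exceeds $s^2$. Otherwise select a constant of largest load.

\medskip
Neither rule selects the same constant twice along a chain of calls, and the sets $E$ at a given depth of the recursion are disjoint. There are therefore $O(nm)$ calls, and the order is computed in polynomial time.

\end{appendices}

\end{document}
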